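# The Generalized Asynchronous Multisplitting Iteration beyond the Relaxation Bound 2/(1+β)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai proved that the generalized asynchronous multisplitting iteration converges if its operators contract towards a common fixed point by a factor $\beta<1$ in a weighted maximum norm, and the sum $E$ of the weighting matrices satisfies $E<2I/(1+\beta)$. For the same operators and the same, possibly unbounded, delays, we replace this bound by a weaker explicit condition involving the weight of the pending updates, and give a geometric rate in terms of epochs. When every processor works on one update at a time, we obtain, for arbitrary weights, a necessary and sufficient condition for convergence under all admissible delays and operators. It is strictly wider than Bai's in each component whose processors cannot all write in the same step. When the delay of the relaxation term is bounded, we obtain a second condition, which is exact for equal weights and one writer per step. We also determine the critical contraction factors for local convergence under each fixed schedule.

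*Key words:* Systems of linear and nonlinear equations, Asynchronous multisplitting iteration, Overrelaxation, Necessary and sufficient condition.

## 1. Introduction

Multisplitting methods [11] distribute a large system of equations among several processors and combine their possibly overlapping results by diagonal weighting matrices. The chaotic models of Bru, Elsner and Neumann [3] removed the synchronization between the processors, and were extended by Bai, Wang and Evans [2] and by Su [14]. Bai [1] brought these models together in the generalized asynchronous multisplitting iteration (GAMI-method), where the sum $E$ of the weighting matrices acts as a relaxation matrix. His Theorem 4.1 gives convergence for $\beta$-contractions in a weighted maximum norm if $E<2I/(1+\beta)$. This bound makes the relaxed operator a contraction, as the general theory of asynchronous iterations requires (see [4, 8], and [7] for rates). The same range appears in the analysis of asynchronous Richardson iteration by Chow, Frommer and Szyld [5]. It cannot be enlarged without reference to the schedule: for $E=eI$ and the operator $-\beta I$, a synchronous step multiplies the error by $1-e(1+\beta)$.

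In this paper we determine how the admissible range depends on the schedule, under the contraction hypothesis of [1]. Theorem 4.1 applies to every schedule and contains Bai's theorem. Theorem 4.2 gives the exact worst-case range when each processor works on one update at a time, with arbitrary weights and no bound on the delays. For example, if each unknown is shared equally by two processors that write separately, this range is

$$E<\frac{\min\{8/3,\;3-\beta\}}{1+\beta}\,I .$$

Theorem 4.3 treats a bounded delay in the relaxation term. In the same example, with a delay of at most one write, it admits $E\le \frac98 I$ for every $\beta<1$, although $2/(1+\beta)\to1$ as $\beta\to1$. Theorem 4.4 shows, for a particular pattern of weights, that both thresholds remain sharp when each update uses a single past iterate. Theorem 4.5 identifies the critical contraction factors of an individual schedule. In the enlarged ranges the relaxed operator may expand in every norm, so these results do not follow from the contraction theory.

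Several tools come from other subjects. Estimating a solution from its last sign change, and testing sharpness with sawtooth delays, go back to the $3/2$-stability theory of Myshkis and Yorke (see [16, 13]). Sufficient conditions that restrict only the diagonal delays are known for linear systems with constant coefficients and delays, both differential [12] and discrete [15]. Lemma 3.2(ii) is a form of the classical nonoscillation criterion [9], and Theorem 4.5 adapts the small-gain principle and its converse (compare [6]). Counting processors instead of bounding delays has also been useful for stochastic gradient methods [10]. To our knowledge, the conditions and thresholds in Theorems 4.1–4.4 are new.

## 2. Description of the GAMI-Method and Its Schedules

Let $E_1,\dots,E_\alpha$ be nonnegative, nonzero, diagonal $n\times n$ matrices with nonsingular sum $E=\mathrm{diag}(e_1,\dots,e_n)$, and let $T_{p,i}:R^n\to R^n$. At step $p=0,1,\dots$, the processors in a nonempty set $J(p)\subset\{1,\dots,\alpha\}$ write their results. These sets and the integers $s_j^{(i)}(p)$, $t_j^{(i)}(p)$ satisfy:

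(a) every $i$ belongs to infinitely many $J(p)$;

(b) $0\le s_j^{(i)}(p)\le p$ and $0\le t_j^{(i)}(p)\le p$;

(c) $s_j^{(i)}(p)\to\infty$ and $t_j^{(i)}(p)\to\infty$ as $p\to\infty$.

Indices left unspecified in a construction are taken equal to $p$.

**GAMI-method** [1]. *Starting from $x^0$, compute*

$$x^{p+1}=\sum_{i\in J(p)}E_iT_{p,i}\big(x^{s^{(i)}(p)}\big)+\Big(I-\sum_{i\in J(p)}E_i\Big)x^p+\sum_{i\in J(p)}(I-E^{-1})E_i\big(x^p-x^{t^{(i)}(p)}\big).\tag{2.1}$$

*Here the $j$-th component of $x^{s^{(i)}(p)}$ is taken from the iterate with index $s_j^{(i)}(p)$, and likewise for $t$.*

The choice $t=p$ gives Su's method, and $t=s$ gives the new method of [1]. We call $(J,t)$ the *schedule*. Our convergence statements require nothing of $s$ beyond (b) and (c).

Fix $x^*\in R^n$, a vector $v>0$, a radius $\delta\in(0,\infty]$ and numbers $\beta_1,\dots,\beta_n\in(0,1)$. With $\|x\|_v=\max_j|x_j|/v_j$, our hypothesis on the operators is:

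**(H)** *If $i\in J(p)$, $[E_i]_{jj}>0$ and $\|x-x^*\|_v\le\delta$, then $|[T_{p,i}(x)-x^*]_j|\le\beta_jv_j\|x-x^*\|_v$.*

Each of the two alternative hypotheses of [1, Theorem 4.1] implies (H) with $\beta_j=\beta$.

We study one component $j$ at a time, and often drop the index $j$. Put

$$S_j=\{i:[E_i]_{jj}>0\},\qquad w_i=[E_i]_{jj}/e_j,\qquad w(A)=\sum_{i\in A}w_i,\qquad a=e_j-1 .$$

Let $p_0<p_1<\cdots$ be the steps at which $J(p)$ meets $S_j$, and let $\phi(p)$ be the number of them that are less than $p$. Define

$$J_k=J(p_k)\cap S_j,\qquad \lambda_k=w(J_k),\qquad r(k,i)=\phi\big(t_j^{(i)}(p_k)\big).$$

Then $\min_{i\in S_j}w_i\le\lambda_k\le1$, $r(k,i)\le k$, and $r(k,i)\to\infty$ as $k\to\infty$. In terms of

$$\xi_{\phi(p)}=(x_j^p-x_j^*)/v_j,\qquad u_{k,i}=\big[T_{p_k,i}(x^{s^{(i)}(p_k)})-x^*\big]_j/v_j,$$

the $j$-th row of (2.1) becomes

$$\xi_{k+1}=(1-\lambda_k)\xi_k+\sum_{i\in J_k}w_i\big(e\,u_{k,i}-a\,\xi_{r(k,i)}\big).\tag{2.2}$$

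For $k\ge m$, let

$$\mu_k(m)=w\{i\in J_k:r(k,i)<m\},\qquad \nu_k(m)=w\{i\in J_k:r(k,i)=m\}.$$

The *pending weights* of the schedule are

$$\sigma_j=1-\inf_m\prod_{k\ge m}\big(1-\mu_k(m)-\nu_k(m)\big),\qquad \sigma_j'=1-\inf_m\prod_{k\ge m}\big(1-\mu_k(m)\big).\tag{2.3}$$

Thus $\sigma_j$ measures the updates that have read component $j$ but have not yet been written, while $\sigma_j'$ counts only those whose reading is already outdated. Always $0\le\sigma_j'\le\sigma_j\le1$. We set

$$\theta_j=\max\{0,\ \sigma_je_j-1,\ \sigma_j'(e_j-1)\}.$$

Two classes of schedules will receive special attention.

* A schedule is *single-task* if $t_j^{(i)}(p)\ge p'+1$ for all $j$ whenever $p'<p$ and $i\in J(p')\cap J(p)$. A processor then reads the relaxation term after its own previous write, but it may be arbitrarily slow.
* A schedule has *type $(\omega,d)$ in component $j$*, where $0<\omega\le1$ and $d\ge0$ is an integer, if $\lambda_k\le\omega$ and $k-r(k,i)\le d$ for all $k$ and $i\in J_k$.

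Finally, define *epochs* $[P_l,P_{l+1})$ as follows. Put $P_0=0$. Let $P_{l+1}>P_l$ be the least integer such that every processor writes during $[P_l,P_{l+1})$ and all indices $s_j^{(i)}(p),t_j^{(i)}(p)$ with $p\ge P_{l+1}$ are at least $P_l$. It exists by (a) and (c).

## 3. Preliminary Lemmas

Suppose that $|u_{k,i}|\le U$ for $i\in J_k$. By (2.2), each of the two sequences $z=\pm\xi-U$ satisfies

$$z_{k+1}\le(1-\lambda_k)z_k-a\sum_{i\in J_k}w_iz_{r(k,i)}.\tag{3.1}$$

We estimate how far a solution of (3.1) that is bounded below can rise above zero.

**Lemma 3.1.** *Let $e>1$ and $L\ge0$.*

*(i) Let $m<N$, and suppose that (3.1) and $z_{r(k,i)}\ge-L$ hold for $m\le k<N$, $i\in J_k$. If $-L\le z_m\le0$ and $z_{m+1},\dots,z_N>0$, then $z_N\le\theta L$.*

*(ii) Suppose that (3.1) and $z_k\ge-L$ hold for $0\le k<N$. If $z_N>z_{N-1}$, then $z_N\le\theta L$.*

*Proof.* (i) Write $z_m=-cL$ with $c\in[0,1]$, and abbreviate $\mu_k=\mu_k(m)$, $\nu_k=\nu_k(m)$. The terms of (3.1) with $r(k,i)>m$ are negative and may be dropped. Also $\lambda_m=\mu_m+\nu_m$, while for $m<k<N$ we have $\lambda_k\ge\mu_k+\nu_k$ and $z_k>0$. Hence $z_N\le Z_N(c)$, where

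$$Z_m(c)=-cL,\qquad Z_{k+1}(c)=(1-\mu_k-\nu_k)Z_k(c)+aL(\mu_k+c\nu_k).$$

Since $Z_N$ is affine in $c$, it suffices to consider the endpoints. For $c=1$, step $k$ multiplies $aL-Z_k$ by $1-\mu_k-\nu_k$, so

$$Z_N(1)=aL-eL\prod_{k=m}^{N-1}(1-\mu_k-\nu_k)\le(\sigma e-1)L.$$

For $c=0$ all $Z_k$ are nonnegative. Thus $Z_{k+1}\le(1-\mu_k)Z_k+aL\mu_k$, and

$$Z_N(0)\le aL\Big(1-\prod_{k=m}^{N-1}(1-\mu_k)\Big)\le\sigma'aL.$$

(ii) We may assume $z_N>0$. If $z_0,\dots,z_{N-1}$ were all positive, (3.1) would give $z_N\le z_{N-1}$. So there is a last $m<N$ with $z_m\le0$, and (i) applies. ∎

For schedules of type $(\omega,d)$ and $e>1$, we use the comparison sequence

$$y_k=-1\quad(k\le0),\qquad y_{k+1}=(1-\omega)y_k-\omega a\,y_{k-d}\quad(k\ge0).\tag{3.2}$$

Its normalized increments $h_k=(y_{k+1}-y_k)/(\omega e)$ satisfy the same recursion, with $h_0=1$ and $h_k=0$ for $k<0$. Let $K\in\{1,2,\dots,\infty\}$ be the first index $k\ge0$ with $h_k\le0$. Define

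$$\Theta(\omega,d,e)=y_K\quad\text{if }K<\infty,\qquad \Theta(\omega,d,e)=0\quad\text{if }K=\infty .$$

For $e\le1$ we also put $\Theta=0$.

**Lemma 3.2.** *Let $e>1$.*

*(i) We have $\Theta\ge0$, and $y_k\le\Theta$ for all integers $k\le K$. If $K=\infty$, then $h_k\to0$.*

*(ii) With $0^0=1$, we have $\Theta=0$ if and only if*

$$e\le1+\frac{d^d}{(d+1)^{d+1}}\,\frac{(1-\omega)^{d+1}}{\omega}.\tag{3.3}$$

*Proof.* (i) The sequence $y_k$ increases strictly for $0\le k\le K$, and $eh_k=-(y_k+ay_{k-d})$ for $k\ge0$. If $K<\infty$, then

$$ey_K\ge y_K+ay_{K-d}\ge0,$$

and the first inequality is strict when $d\ge1$. If $K=\infty$, then $ey_{k-d}\le y_k+ay_{k-d}<0$ for all $k\ge0$. Hence $y_k$ is negative and convergent, and $h_k\to0$.

(ii) For $d=0$ we have $\Theta=\max\{0,\omega e-1\}$, which gives the assertion. For $d\ge1$, the proof of (i) shows that $\Theta=0$ exactly when $K=\infty$. By maximizing $\zeta^d(1-\omega-\zeta)$, we see that (3.3) is equivalent to the existence of $\zeta>0$ with

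$$\zeta\le1-\omega-\omega a\zeta^{-d}.\tag{3.4}$$

Given such a $\zeta$, induction yields $h_{k+1}\ge(1-\omega-\omega a\zeta^{-d})h_k\ge\zeta h_k>0$, so $K=\infty$. Conversely, if $K=\infty$, the ratios $q_k=h_{k+1}/h_k\in(0,1]$ satisfy

$$q_k=1-\omega-\frac{\omega a}{q_{k-1}\cdots q_{k-d}}\qquad(k\ge d).$$

The denominators therefore exceed $\omega a$. So $\zeta=\limsup q_k$ is positive and satisfies (3.4). ∎

**Lemma 3.3.** *Let $e>1$ and $L\ge0$, and let the schedule have type $(\omega,d)$ in the component considered.*

*(i) Suppose that (3.1) and $z_k\ge-L$ hold for $0\le k<N$. If $z_N>z_{N-1}$, then $z_N\le\Theta L$.*

*(ii) If (3.1) and $z_k\ge-L$ hold for all large $k$, then $\limsup z_k\le\Theta L$.*

*Proof.* Put $z_k=z_0$ for $k<0$, and call $N$ an *ascent* if $z_N>z_{N-1}$. Consider an ascent $N$ and an index $0\le m<N$ such that (3.1) holds for $m\le k<N$ and $z_k\ge-L$ for $m-d\le k<N$. Define

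$$\eta_k=\min_{k\le l\le N}z_l,\qquad f_k=-\eta_k-a\eta_{k-d}.$$

Then $\eta_k$ is nondecreasing and $f_k$ is nonincreasing. If $m\le k<N$ and $\eta_{k+1}>\eta_k$, then $\eta_k=z_k$. Since $z_{r(k,i)}\ge\eta_{k-d}$, (3.1) gives in this case

$$0<\eta_{k+1}-\eta_k\le z_{k+1}-z_k\le\lambda_kf_k .$$

This applies to $k=N-1$, so $f_k>0$ for all $m\le k<N$. Whether or not $\eta$ increases at $k$, it follows that $\eta_{k+1}-\eta_k\le\omega f_k$, that is,

$$\eta_{k+1}\le(1-\omega)\eta_k-\omega a\,\eta_{k-d}\qquad(m\le k<N).\tag{3.5}$$

Take $1\le q\le\min\{K,N-m\}$, put $l=N-q$, and let $L'$ satisfy $\eta_{l-d}\ge-L'$. The sequence $\psi_k=\eta_{l+k}-L'y_k$ is nonnegative for $-d\le k\le0$ and satisfies the inequality in (3.5) for $0\le k<q$. Replacing $\psi_k$ by zero for $k<0$ preserves this inequality. If $b_k\ge0$ denotes its slack after the replacement, variation of constants gives

$$\psi_q=h_q\psi_0-\sum_{k=0}^{q-1}h_{q-1-k}b_k\le h_q\psi_0,$$

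because $h_0,\dots,h_{q-1}>0$. Therefore

$$z_N\le L'y_q+h_q(\eta_l+L').\tag{3.6}$$

If $N-m\ge K$, the choice $q=K$, $L'=L$ yields $z_N\le\Theta L$.

For (i), take $m=0$. Only the case $N<K$ remains. Here $\eta_{-d}=\eta_0$ and $f_0=-e\eta_0>0$. We may thus use $q=N$ and $L'=-\eta_0\in(0,L]$, and obtain $z_N\le L'y_N\le\Theta L$.

For (ii), fix a large $m$. If $K<\infty$, then $z_N\le\Theta L$ at every ascent $N\ge m+K$. If $K=\infty$, then (3.6) with $q=N-m$, $L'=L$ gives $z_N\le h_{N-m}(z_m+L)$ at every ascent $N>m$, and this bound tends to zero. Each term is at most the value at the latest ascent, so (ii) follows when there are infinitely many ascents. Otherwise $z_k$ is eventually nonincreasing and has a finite limit. This limit cannot be positive, by (3.1) and $\inf_k\lambda_k>0$. ∎

The case $e\le1$ is simpler. If $|\xi_{r(k,i)}|\le M$ and $|u_{k,i}|\le\beta M$ for $i\in J_k$, then (2.2) gives

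$$|\xi_{k+1}|\le(1-\lambda_k)|\xi_k|+\lambda_k\big(1-e(1-\beta)\big)M.\tag{3.7}$$

**Lemma 3.4.** *Assume (H) and $\|x^0-x^*\|_v\le\delta$. For each $j$ with $e_j>1$, suppose that $\beta_j+\vartheta_j(1+\beta_j)\le1$, where either $\vartheta_j=\theta_j$, or the schedule has type $(\omega_j,d_j)$ in component $j$ and $\vartheta_j=\Theta(\omega_j,d_j,e_j)$. Then $\|x^p-x^*\|_v\le\|x^0-x^*\|_v$ for all $p$.*

*Proof.* Put $M=\|x^0-x^*\|_v$, and assume the bound for $x^0,\dots,x^p$. Since the ball of radius $M$ about $x^*$ is a product of intervals, it contains all vectors read so far. Consider a component written at step $p=p_{N-1}$. For $k<N$ we have $|\xi_k|\le M$ and $|u_{k,i}|\le\beta M$.

If $e\le1$, then (3.7) gives $|\xi_N|\le M$. If $e>1$, apply Lemma 3.1(ii) or Lemma 3.3(i) to $z=\pm\xi-\beta M$ with $L=(1+\beta)M$. For each sign, either $\pm\xi_N\le\pm\xi_{N-1}\le M$, or $\pm\xi_N\le\beta M+\vartheta L\le M$. ∎

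## 4. Convergence Theory and Exact Relaxation Ranges

**Theorem 4.1.** *Assume (a)–(c) and (H), and suppose that*

$$\sigma_je_j<\frac{2}{1+\beta_j}\quad\text{and}\quad\sigma_j'(e_j-1)<\frac{1-\beta_j}{1+\beta_j},\qquad j=1,\dots,n.\tag{4.1}$$

*Then the GAMI-method converges to $x^*$ whenever $\|x^0-x^*\|_v\le\delta$. Moreover,*

$$\|x^p-x^*\|_v\le\kappa^l\|x^0-x^*\|_v\qquad(p\ge P_{3l}),$$

*where*

$$\kappa=\max_j\max\Big\{\beta_j+\theta_j(1+\beta_j),\ 1-\tfrac12(1-\beta_j)\min\{1,e_j\}\Big\}<1 .$$

*Proof.* Condition (4.1) says that $\theta_j<(1-\beta_j)/(1+\beta_j)$. Hence $\kappa<1$ and Lemma 3.4 applies. Put $M=\sup_{p\ge P_l}\|x^p-x^*\|_v$. It suffices to bound the error by $\kappa M$ for $p\ge P_{l+3}$.

Fix such a $p$ and a component $j$, and put $N=\phi(p)$, $k_1=\phi(P_{l+1})$. For $k\ge k_1$ and $i\in J_k$ we have $|\xi_k|\le M$, $|\xi_{r(k,i)}|\le M$ and $|u_{k,i}|\le\beta M$. Over any epoch, $\sum\lambda_k\ge1$, and hence $\prod(1-\lambda_k)\le\exp(-1)<\frac12$.

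If $e\le1$, iterating (3.7) from $k_1$ gives $|\xi_N|\le\big(1-\frac12e(1-\beta)\big)M$.

If $e>1$, let $z=\pm\xi-\beta M$ and $L=(1+\beta)M$. We may suppose $z_N>0$. If $z_m\le0$ for some $m\in[k_1,N)$, then Lemma 3.1(i), applied to the last such $m$, gives $z_N\le\theta L$. Otherwise $z_{k_1},\dots,z_N$ are all positive. For $\phi(P_{l+2})\le k<N$ we have $r(k,i)\ge k_1$, so (3.1) gives $z_{k+1}\le(1-\lambda_k)z_k$. These steps include a whole epoch, whence $z_N\le\frac12(1-\beta)M$. In both cases $\pm\xi_N\le\kappa M$. ∎

We next determine the exact range for single-task schedules. Let $\mathcal J$ be the family of sets of processors that are allowed to write in the same step. We assume that it contains all singletons and is closed under taking subsets. For $A\subset S_j$, put

$$\pi_j(A)=\min\prod_l\big(1-w(A_l)\big),\qquad\pi_j(\emptyset)=1,$$

where the minimum is over the partitions of $A$ into sets $A_l\in\mathcal J$. Define

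$$\bar\sigma_j=1-\pi_j(S_j),\qquad\bar\sigma_j'=1-\min_{i\in S_j}\pi_j(S_j\setminus\{i\}).$$

With one writer per step, $1-\bar\sigma_j=\prod_{i\in S_j}(1-w_i)$, and $1-\bar\sigma_j'$ is the same product with one processor of least weight omitted.

**Theorem 4.2.** *For any weighting matrices and any such family $\mathcal J$, the following are equivalent.*

*(i) The GAMI-method converges to $x^*$ for every single-task schedule with all $J(p)\in\mathcal J$, every $s$ satisfying (b) and (c), all operators satisfying (H), and every $x^0$ with $\|x^0-x^*\|_v\le\delta$.*

*(ii) For $j=1,\dots,n$,*

$$\bar\sigma_je_j<\frac{2}{1+\beta_j}\quad\text{and}\quad\bar\sigma_j'(e_j-1)<\frac{1-\beta_j}{1+\beta_j}.\tag{4.2}$$

*If (ii) fails, then (i) already fails for one affine operator independent of $p$ and $i$.*

*Proof.* Assume (ii), and fix $j$ and $m$. In a single-task schedule, $i\in J_{k'}\cap J_k$ with $k'<k$ implies $r(k,i)\ge k'+1$. Hence the sets $\{i\in J_k:r(k,i)\le m\}$, $k\ge m$, are pairwise disjoint members of $\mathcal J$. Completing them by singletons to a partition of $S_j$ shows that the first product in (2.3) is at least $\pi_j(S_j)$.

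If $m\ge1$, a processor $i_0\in J_{m-1}$ lies in none of the sets $\{i\in J_k:r(k,i)<m\}$, $k\ge m$. So the second product is at least $\pi_j(S_j\setminus\{i_0\})$. For $m=0$ it equals one. Thus $\sigma_j\le\bar\sigma_j$ and $\sigma_j'\le\bar\sigma_j'$, and Theorem 4.1 gives (i).

Now let (4.2) fail for some $j$, so that

$$\bar\theta:=\max\{\bar\sigma e-1,\ \bar\sigma'a\}\ge\frac{1-\beta}{1+\beta}>0 .$$

A *swing of ratio $\tau$* will mean a finite block of steps with two properties. No index $t$ used in the block precedes its first step. If all inputs $u_{k,i}$ in the block equal one number $u$, the block changes $\xi-u$ into $-\tau(\xi-u)$.

For a constant input, $z=\xi-u$ satisfies (3.1) with equality. Let $z^0$ be its value at the start of the block. A step in which a set $A$ writes, all its members having read $z^0$, multiplies $z+az^0$ by $1-w(A)$. This gives two kinds of swings.

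1. Let the sets of a partition attaining $\pi_j(S_j)$ write in turn, all reading $z^0$. The ratio is $a-e\pi_j(S_j)=\bar\sigma e-1$.
2. Let $i$ attain the minimum defining $\bar\sigma'$. First let $i$ write $q\ge1$ times, always reading the current value. Then let the sets of a partition attaining $\pi_j(S_j\setminus\{i\})$ write in turn, all reading $z^0$. The ratio is
$$\bar\sigma'a-(1-\bar\sigma')(1-w_ie)^q .$$
If $w_ie\ge1$, it is at least $\bar\sigma'a$ for $q=1$. Otherwise it tends to $\bar\sigma'a$ as $q\to\infty$.

We can therefore choose swings with ratios $\tau_l>0$ such that

$$\beta+\tau_l(1+\beta)\ge1-2^{-l-1},\qquad l=0,1,\dots\tag{4.3}$$

Concatenate them, using the same indices $t$ in all components. Between consecutive swings, let each processor outside $S_j$ write once by itself, which leaves component $j$ unchanged. The result is a single-task schedule with $J(p)\in\mathcal J$. During each swing, let $s$ equal the first step of that swing. Conditions (a)–(c) hold.

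Let all $T_{p,i}$ have $j$-th component $x_j^*-\beta(x_j-x_j^*)$, and let their other components be those of $x^*$. Then (H) holds. A swing starting at $\xi$ has the constant input $-\beta\xi$ and ends at $-(\beta+\tau_l(1+\beta))\xi$. Since $\prod_l(1-2^{-l-1})>0$, the iterates do not tend to $x^*$ if $x_j^0\ne x_j^*$. ∎

**Theorem 4.3.** *(i) Assume (a)–(c) and (H). For each $j$ with $e_j>1$, let the schedule have type $(\omega_j,d_j)$ in component $j$, and let*

$$\Theta(\omega_j,d_j,e_j)<\frac{1-\beta_j}{1+\beta_j}.\tag{4.4}$$

*Then the GAMI-method converges to $x^*$ whenever $\|x^0-x^*\|_v\le\delta$. Condition (4.4) holds for every $\beta_j\in(0,1)$ exactly when $(\omega_j,d_j,e_j)$ satisfies (3.3).*

*(ii) Suppose that the processors in $S_j$ have equal weights $\omega=1/|S_j|$, and that $\Theta(\omega,d,e_j)\ge(1-\beta_j)/(1+\beta_j)$. Then there are a schedule with one writer per step and $p-t^{(i)}_{j'}(p)\le d$ for all $i,j',p$, indices $s$, and one affine operator satisfying (H), for which convergence to $x^*$ fails whenever $x_j^0\ne x_j^*$.*

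*Proof.* (i) By Lemma 3.4 the iterates are bounded and stay in the ball where (H) applies. Let $M_\infty=\limsup\|x^p-x^*\|_v$ and $M>M_\infty$. In each component, $|\xi_k|\le M$ and $|u_{k,i}|\le\beta M$ for large $k$.

If $e\le1$, (3.7) gives $\limsup|\xi_k|\le(1-e(1-\beta))M$. If $e>1$, Lemma 3.3(ii), applied to $\pm\xi-\beta M$, gives $\limsup|\xi_k|\le(\beta+\Theta(1+\beta))M$. All these factors are less than one. Letting $M\downarrow M_\infty$ shows that $M_\infty=0$. The last assertion is Lemma 3.2(ii).

(ii) Since $\Theta>0$, we have $e>1$ and $K<\infty$. Form a block of $K$ steps, numbered $0,\dots,K-1$, with one processor of $S_j$ writing at each. Let step $k$ read the iterate reached after $\max\{0,k-d\}$ steps of the block. For a constant input, (3.2) shows that $z=-y_kz^0$ after $k$ steps. The block is thus a swing of ratio $\Theta$, and (4.3) holds with $\tau_l=\Theta$. Repeat this swing, taking the writers cyclically from $S_j$, and complete the construction as in the proof of Theorem 4.2. ∎

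These counterexamples choose $s$ separately from $t$. The next result shows that the two thresholds cannot in general be raised for the method with $t=s$ either.

**Theorem 4.4.** *Let $w_1,\dots,w_q>0$ have sum one, and let $e>0$, $\beta_1=\beta_2=\beta\in(0,1)$, $x^*=0$, $v=(1,1)^T$. Put*

$$E_i=\mathrm{diag}(ew_i,0),\quad E_{q+i}=\mathrm{diag}(0,ew_i)\quad(1\le i\le q),\qquad T_{p,i}(x)=\beta(x_2,-x_1)^T .$$

*If (4.2) fails for one writer per step, there is a single-task schedule with one writer per step and $t_1^{(i)}=t_2^{(i)}$ for which the method with $s=t$ fails to converge to $0$ whenever $x_1^0x_2^0<0$. If all $w_i=1/q$ and $\Theta(1/q,d,e)\ge(1-\beta)/(1+\beta)$, the same holds with a schedule of type $(1/q,d)$ in place of a single-task schedule.*

*Proof.* Apply the swings constructed above alternately to components 1 and 2, with $s=t$. During a swing the other component does not change, so the input is constant.

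A swing on component 1 replaces $x_1$ by $(1+\tau_l)\beta x_2-\tau_lx_1$. If $x_1x_2<0$, both terms have the sign of $x_2$, so afterwards $x_1x_2>0$. A swing on component 2 replaces $x_2$ by $-(1+\tau_l)\beta x_1-\tau_lx_2$. If $x_1x_2>0$, both terms have the sign of $-x_1$, so afterwards $x_1x_2<0$.

Hence no cancellation ever occurs. By (4.3), swing $l$ multiplies $\min\{|x_1|,|x_2|\}$ by at least $1-2^{-l-1}$, and the product of these factors is positive. ∎

Taking $q$ uncoupled copies of the two unknowns makes this example satisfy the convention $\alpha\le n$ of [1].

Finally, fix an arbitrary schedule. Solving (2.2) for arbitrary inputs gives

$$\xi_k=c_k\xi_0+\sum_{l<k}\sum_{i\in J_l}c_{k,l,i}u_{l,i},\tag{4.5}$$

where the coefficients depend only on the schedule and the weighting matrices. Define

$$g_j=\limsup_{k\to\infty}\sum_{l<k}\sum_{i\in J_l}|c_{k,l,i}|$$

if $c_k\to0$ and $c_{k,l,i}\to0$ for every fixed $(l,i)$. Otherwise put $g_j=\infty$.

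**Theorem 4.5.** *(i) If $\beta_jg_j<1$ for all $j$, there is $C\ge1$ such that the GAMI-method converges to $x^*$ for every $s$ satisfying (b) and (c), all operators satisfying (H), and every $x^0$ with $\|x^0-x^*\|_v\le\delta/C$.*

*(ii) If $\beta_jg_j>1$ for some $j$, there are such an $s$ and affine operators $T_{p,i}$ satisfying (H) for which convergence to $x^*$ fails whenever $x_j^0\ne x_j^*$.*

*Proof.* (i) Choose $p^*$ such that, in every component, $|c_k|+\beta\sum_{l,i}|c_{k,l,i}|\le1$ for $k\ge\phi(p^*)$. Put $A=1+2\max_je_j$, $C=A^{p^*}$ and $M_p=\max_{p'\le p}\|x^{p'}-x^*\|_v$. As long as $M_p\le\delta$, (2.2) gives $M_{p+1}\le AM_p$, and (4.5) gives $M_{p+1}=M_p$ if $p\ge p^*$. By induction, $M_p\le CM_0\le\delta$ for all $p$.

Let $M_\infty=\limsup\|x^p-x^*\|_v$. By (c) and (H), $\limsup_k\max_i|u_{k,i}|\le\beta M_\infty$. Any fixed finite set of terms in (4.5) tends to zero, so $M_\infty\le\max_j(\beta_jg_j)M_\infty$. Hence $M_\infty=0$.

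(ii) If $c_k\not\to0$, take $T_{p,i}\equiv x^*$. Suppose now that $c_k\to0$. We first find bounded inputs, with $|u_{k,i}|\le1$ for large $k$, such that

$$\limsup|\xi_k|>1/\beta.\tag{4.6}$$

If some $c_{k,l,i}$ does not tend to zero, take that one input $u_{l,i}$ large and all the others zero. Otherwise, for a small $\varepsilon>0$, choose $0=k_0<k_1<\cdots$ such that

$$\sum_{l<k_{q-1}}\sum_i|c_{k_q,l,i}|<\varepsilon,\qquad\sum_{k_{q-1}\le l<k_q}\sum_i|c_{k_q,l,i}|>\frac1\beta+2\varepsilon\qquad(q\ge1),$$

and put $u_{l,i}=\mathrm{sign}\,c_{k_q,l,i}$ for $k_{q-1}\le l<k_q$. In both cases (4.6) holds for every $\xi_0$.

Choose $\xi_0$ with $\beta|\xi_0|\ge\max\{1,\sup|u_{k,i}|\}$. Let $l(k)$ be the largest $l\le k$ with $\beta|\xi_l|\ge\max\{1,\max_i|u_{k,i}|\}$. By (4.6), $l(k)\to\infty$. For $i\in J_k$ set

$$s_j^{(i)}(p_k)=p_{l(k)},\qquad[T_{p_k,i}(x)]_j=x_j^*+\frac{u_{k,i}}{\xi_{l(k)}}(x_j-x_j^*),$$

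and let all remaining operator components be those of $x^*$. Then (b), (c) and (H) hold, and the method reproduces the sequence $\xi_k$. By linearity, any nonzero initial error in component $j$ produces a nonzero multiple of this sequence. ∎

We close with some consequences and limitations of these results.

**Remark 4.1.** Since $\sigma_j'\le\sigma_j\le1$, the condition $E<2I/(1+\beta)$ implies (4.1) with $\beta_j=\beta$. Thus Theorem 4.1 contains [1, Theorem 4.1], with the same ball of initial vectors. In Theorem 4.2 we have $\bar\sigma_j'\le\bar\sigma_j$, and $\bar\sigma_j=1$ exactly when $S_j\in\mathcal J$. For single-task schedules, the bound $2/(1+\beta_j)$ is therefore optimal in component $j$ if and only if all processors sharing that component may write together. This includes components without overlap.

**Remark 4.2.** For two equal weights and one writer per step, $\bar\sigma=3/4$ and $\bar\sigma'=1/2$, which gives the range stated in the introduction. For $\beta\ge1/3$ the admissible overrelaxation $e-1$ is doubled. The undamped weights $[E_i]_{jj}=1$, which [1] never admits in this case, are admissible exactly for $\beta<1/3$. Formula (3.3) with $\omega=1/2$ and $d=1$ gives the bound $9/8$.

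**Remark 4.3.** For $t=s$, the method applies the weights $E^{-1}E_i$ to the relaxed operators $(I-E)+ET_{p,i}$. If $E=eI$, $T_{p,i}=-\beta I$ and $e>2/(1+\beta)$, these operators expand in every norm and the synchronous iteration diverges. Nevertheless, all the asynchronous iterations in Theorem 4.2 converge as long as (4.2) holds.

**Remark 4.4.** The necessity statements in Theorems 4.2, 4.3 and 4.5 concern the whole class (H) and all admissible $s$. A particular operator may allow a larger range, and so may the restriction $s=t$ for weights other than those of Theorem 4.4. Theorem 4.5 makes no assertion when $\max_j\beta_jg_j=1$.
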